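# Iterated nonlocal Kramers–Moyal formulas and the discovery of Lévy-driven dynamics beyond the range of the sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramers–Moyal formulas recover the coefficients of a stochastic differential equation (SDE) at states that have been observed. We show that, under stable Lévy noise, the data also determine the coefficients at states that are never observed. Suppose that each coordinate is recorded only while it lies in an arbitrarily small interval. Then the law of the record over an arbitrarily short time determines the noise parameters, and it determines the drift, diffusion matrix and Lévy noise intensities on the whole state space. This holds for non-explosive equations with locally Lipschitz coefficients and two-sided jumps, and it is false for Gaussian noise. We also find the statistical cost of this extrapolation. For coefficients of class $C^s$, $s\ge6$, the minimax error from $M$ discretely sampled records is of exact order $(\log M)^{-s}$ in every dimension.

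## 1 Introduction

Many complex systems are driven by fluctuations with heavy tails and sudden jumps. Ice-core records [9] and tracers in active suspensions [13] are familiar examples, and SDEs with Brownian and stable Lévy noise are a standard model for them. Often the most important question about such a system concerns states that the instruments do not reach. One would like to know, for instance, whether a second stable regime lies beyond the measured one.

Data-driven methods have so far been local. Sparse regression [6] and its stochastic version [5] fit coefficients where there are data and extrapolate through a prescribed dictionary. Li and Duan [15] obtained nonlocal Kramers–Moyal formulas for multiplicative stable noise, which express the coefficients at a point through paths observed to start there. For censored diffusions, Huang [11] obtained minimax rates for the drift on sets that are visible with positive probability. Albeverio and Marinelli [2] reconstructed certain drifts of a diffusion inside a hidden domain from transition densities observed outside it.

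A related line of work is the fractional Calderón problem of Ghosh, Salo and Uhlmann [10], with its versions for drifts [7] and parabolic operators [16]. It rests on antilocality: a function that vanishes on an open set together with its fractional Laplacian is zero [18, 12]. Logarithmic stability and instability estimates [19, 20, 4] and logarithmic statistical rates [14] are known there, although the exponents in [19] and [20] do not match.

These results do not cover the equations of [15]. Their generator has an unknown, possibly degenerate second-order part and unknown coefficients on all of $\mathbb R^n$. Its jump part is a sum of one-dimensional operators, and such a sum is not antilocal (compare [8]).

This paper shows that the hidden dynamics can nevertheless be discovered. The contributions are:

- **Theoretical:** Sensors of arbitrarily small range determine the whole governing law and the initial distribution (Theorem 1). No dictionary, analyticity or ellipticity is assumed. Under a structural condition, $2n+1$ time derivatives of the transition probabilities inside one small box suffice, and $2n$ do not (Theorem 2).
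- **Algorithmic:** We construct an estimator of all coefficients with error $(\log M)^{-s}$ and prove that no estimator has a better rate (Theorems 3 and 4). Each noise intensity may depend on all coordinates.

Section 2 states the identification theorems and the iterated formulas. Section 3 gives the algorithms and their error analysis. Section 4 contains examples and Section 5 a discussion. Proofs are in the appendices.

## 2 Iterated nonlocal Kramers–Moyal formulas

Split the state into blocks, $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^{n_j}$ and $\sum n_j=n$. We write $(y,x^j)$ for $x$ with its $j$-th block replaced by $y$. Consider
$$
dx(t)=b(x(t-))\,dt+\Lambda(x(t-))\,dB_t+\sigma(x(t-))\,dL_t ,\qquad a=\Lambda\Lambda^T, \tag{1}
$$
where $\sigma(x)$ multiplies block $j$ by a scalar $\sigma_j(x)>0$. The Brownian motion $B$ and the blocks $L_1,\dots,L_m$ are independent. Each $L_j$ is a standard strictly $\alpha_j$-stable motion, $0<\alpha_j<2$, with jump kernel
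$$
W_j(y)=\begin{cases}C_{1,\alpha_j}(1+\beta_j\operatorname{sgn}y)\,|y|^{-1-\alpha_j},& n_j=1,\\ C_{n_j,\alpha_j}\,|y|^{-n_j-\alpha_j},& n_j\ge2.\end{cases} \tag{2}
$$
Here $|\beta_j|<1$, and $\beta_j=0$ if $\alpha_j=1$ or $n_j\ge2$. The case $m=n$ is the model of [15] with independent noise components. The case $m=1$ is the rotationally symmetric model of [15].

Throughout, $b,\Lambda,\sigma$ are locally Lipschitz and solutions do not explode. Let $P_t$ be the transition semigroup, and let $A_j$ be the generator of $L_j$ acting on block $j$. The generator of (1) is
$$
\mathcal L=b\cdot\nabla+\tfrac12\,a:\nabla^2+\sum_{j=1}^m c_jA_j,\qquad c_j=\sigma_j^{\alpha_j}.
$$
If $v(\cdot,x^j)$ vanishes near $x_j$, then $A_jv(x)=\int W_j(y-x_j)v(y,x^j)\,dy$.

Each block has a sensor whose range is a ball, which we centre at the origin: $\Gamma_j=\{|x_j|<\varepsilon\}$. Put $\Gamma=\prod_j\Gamma_j$. The *record* $Y=(Y_1,\dots,Y_m)$ is
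$$
Y_j(t)=\begin{cases}x_j(t),&x_j(t)\in\Gamma_j,\\ \text{“out of range”},&\text{otherwise.}\end{cases}
$$
An out-of-range reading does not even report on which side the state lies.

**Theorem 1** (Relation between the governing law and the record). *Let $\varepsilon,T>0$. Suppose that two systems of the form (1), with the same blocks and arbitrary initial distributions, give the same law to $(Y(t))_{0\le t\le T}$. Then:*

1. *their parameters $\alpha_j,\beta_j$ coincide;*
2. *their coefficients $b,a,\sigma$ coincide on all of $\mathbb R^n$;*
3. *their initial distributions coincide.*

The idea is that a jump from a visible point $z$ samples the hidden region with weight $W_j(y-z_j)$, and later readings depend on where it landed. As $z$ ranges over a small ball, these weights span a dense set. Hidden blocks can be added one at a time, because the record shows which sensor went out of range.

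To turn this into formulas, call $f(x_j)$ a *sensor function* if it is a constant plus an element of $C_c^\infty(\Gamma_j)$. Its value can be read from $Y_j$. Fix sensor functions $\phi_j,\chi_j$ with values in $[0,1]$ such that

- $\phi_j=1$ for $|x_j|\le\varepsilon/4$ and $\phi_j=0$ for $|x_j|\ge\varepsilon/3$;
- $\chi_j=0$ for $|x_j|\le\varepsilon/2$ and $\chi_j=1$ for $|x_j|\ge3\varepsilon/4$.

Let $\mathcal U$ be the set of expressions obtained from the constant $1$ by finitely many operations
$$
v\mapsto fv,\qquad\qquad v\mapsto f\,\mathcal L(gv)=f\,c_jA_j(gv). \tag{3}
$$
In both, $f$ is a sensor function of some block $j$. In the second, $g\in C_c^\infty(\Gamma_j)$ has support disjoint from that of $f$, so the operation describes a jump into the range. Jumps out of the range are described by
$$
E_jv=\phi_jA_j(\chi_jv)=c_j^{-1}\phi_j\,\mathcal L(\chi_jv),\qquad E_S=\prod_{j\in S}E_j,\quad S\subset\{1,\dots,m\}.
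$$
The *iterated Kramers–Moyal coefficients* are the restrictions to $\Gamma$ of $E_Su$ and $E_S\mathcal Lu$, for $u\in\mathcal U$. Section 3 obtains them as short-time limits of statistics of the record. They see the hidden region through the formula
$$
E_Sv(z)=\int\prod_{j\in S}W_j(y_j-z_j)\chi_j(y_j)\;v(y_S,z_{S^c})\,dy_S,\qquad |z_j|\le\varepsilon/4\ \ (j\in S). \tag{4}
$$

When each intensity depends only on its own block, as in the algorithms of [15], even less data suffice. One needs only transitions that start and end in $\Gamma$.

**Theorem 2** (Higher-order nonlocal Kramers–Moyal formulas). *Consider systems with $b,a,c_j\in C_b^\infty$ and $c_j=c_j(x_j)$. For $z\in\Gamma$ and $f\in C_c^\infty(\Gamma)$, form*
$$
\lim_{t\to0}t^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\,\mathbb E\big[f(x(it))\mid x(0)=z\big]=\mathcal L^lf(z).
$$

1. *The limits of orders $l\le2m+1$ determine $\alpha,\beta$, and they determine $b,a,\sigma$ on all of $\mathbb R^n$.*
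2. *The limits of orders $l\le 2m$ do not determine $b$.*

Theorems 1 and 2 are proved in Appendices B and C.

## 3 Methods

The data are $M$ independent records, read at the times $0,h,2h,\ldots\le T$, with initial points uniform on $\Gamma$. Let $\vartheta_t$ denote the time shift of a record.

To each expression $v$ and resolution $\eta>0$ we attach a statistic $F$ of one record, designed so that $\mathbb E_xF\approx v(x)$. The first two rules are:

- **(R1)** The statistic of $1$ is $1$. If $F$ is the statistic of $v$, that of $fv$ is $f(x_j(0))F$.
- **(R2)** The statistic of $\mathcal Lv$ is $(F\circ\vartheta_t-F)/t$. Here $t=h\lceil\eta/h\rceil$, and $F$ is the statistic of $v$ at resolution $\eta^2$.

Partition $\Gamma$ into cells $Q$ of diameter at most $\eta$ and volume comparable to $\eta^n$. We estimate $v$ by
$$
\hat v(z)=\frac{|\Gamma|}{M|Q|}\sum_{i=1}^M\mathbf 1\{x^{(i)}(0)\in Q\}\,F^{(i)},\qquad z\in Q. \tag{5}
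$$

### 3.1 Algorithm for learning the Lévy motion

We use ratios of jump rates, as in [15]. Take a nonzero $f\ge0$ in $C_c^\infty(\Gamma_j\setminus\{0\})$, supported in $(0,\varepsilon)$ if $n_j=1$. Then
$$
\frac{\mathcal L[f(2\,\cdot)](0)}{\mathcal Lf(0)}=2^{\alpha_j},\qquad \frac{\mathcal L[f(-\,\cdot)](0)}{\mathcal Lf(0)}=\frac{1-\beta_j}{1+\beta_j}. \tag{6}
$$
Estimate these quantities by (5) with $\eta=M^{-\kappa_1}$ and solve for the parameters. Projection onto the admissible set of Assumption 2 below gives $\hat\alpha,\hat\beta$. If the equations have no solution, use any admissible value.

### 3.2 Algorithm for learning the iterated coefficients

The operator $E_j$ requires division by $c_j(x)$ at states where other blocks may be hidden. The record can perform this division. The waiting time until block $j$ makes a jump larger than a small threshold has mean approximately proportional to $1/c_j(x)$, and the state barely moves during the wait.

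Let $\zeta$ be a smooth radial function with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. With $\alpha_0$ as in Assumption 2, put $\rho=\eta^{2/\alpha_0}$ and
$$
q=\int\big(1-\zeta(y/\rho)\big)W_j(y)\,dy,\qquad \omega_l=\mathbf 1\{|x_j(lh)|<\tfrac\varepsilon2\}\;\zeta\Big(\frac{x_j(lh+h)-x_j(lh)}\rho\Big).
$$
For $\rho<\varepsilon/2$, the weights $\omega_l$ are functions of the record. The third rule is:

- **(R3)** If $F$ is the statistic of $\phi_j\mathcal L(\chi_jv)$, that of $E_jv$ is
$$
hq\sum_{0\le l<\lceil\eta/h\rceil}\omega_0\cdots\omega_{l-1}\;F\circ\vartheta_{lh}.
$$

The number $q$ depends on the model only through $\alpha_j$, for which we substitute $\hat\alpha_j$. We apply (5) with $\eta=M^{-\kappa_2}$.

### 3.3 Algorithm for learning the drift, diffusion and noise intensity

Write $\theta=(b,a,c,\alpha,\beta)$, and let $v_\theta$ be the value of the expression $v$ in the model $\theta$. For a finite set $\mathcal U_0\subset\mathcal U$, let $\mathcal V$ consist of all $E_Su$ and $E_S\mathcal Lu$ with $u\in\mathcal U_0$. Define
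$$
d(\theta,\tilde\theta)=|\alpha-\tilde\alpha|+|\beta-\tilde\beta|+\max_{v\in\mathcal V}\,\sup_\Gamma|v_\theta-v_{\tilde\theta}|.
$$
The estimator $\hat\theta$ minimizes, to within $1/M$, the same distance between $\theta\in\Theta$ and the estimates $(\hat\alpha,\hat\beta,(\hat v)_{v\in\mathcal V})$. The class $\Theta$ is defined next. Choosing $\hat\theta$ from a countable $d$-dense subset makes it measurable.

### 3.4 Convergence and error analysis

The class $\Theta$ consists of all models that satisfy the first two assumptions below. The $C^s$ norm is the largest supremum on $\mathbb R^n$ of a derivative of order at most $s$ of an entry.

**Assumption 1.** For a fixed integer $s\ge6$ and a fixed $H\ge1$, the $C^s$ norms of $b,a,c_j$ are at most $H$, and $c_j\ge1/H$. The matrix $a$ is positive semidefinite, and we take $\Lambda=a^{1/2}$.

**Assumption 2.** For a fixed $\alpha_0\in(0,1/2)$, we have $\operatorname{dist}(\alpha_j,\{0,1,2\})\ge\alpha_0$ and $|\beta_j|\le1-\alpha_0$.

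**Assumption 3.** The numbers $\varepsilon,T$ are fixed, and $h=M^{-\kappa}$ for a fixed $\kappa>0$.

We measure errors by
$$
\|\theta-\tilde\theta\|_R=\sup_{|x|\le R}\big(|b-\tilde b|+|a-\tilde a|+|\sigma-\tilde\sigma|\big)(x).
$$

**Theorem 3** (Stability of the iterated formulas). *For every $R>0$ there are a finite set $\mathcal U_0\subset\mathcal U$ and a constant $C$ such that, for all $\theta,\tilde\theta\in\Theta$,*
$$
\|\theta-\tilde\theta\|_R\le C\,\big[\log\big(2+1/d(\theta,\tilde\theta)\big)\big]^{-s}.
$$

**Theorem 4** (Minimax rate beyond the range of the sensors). *Let Assumptions 1–3 hold, let $R>0$, and let $x^0\notin\overline\Gamma$. Take $\mathcal U_0$ from Theorem 3. There are $\kappa_1,\kappa_2,C>0$ such that the following hold for all large $M$.*

1. *Noise parameters:*
$$\sup_{\theta\in\Theta}\mathbb E\big(|\hat\alpha-\alpha|+|\hat\beta-\beta|\big)\le CM^{-\kappa_1}.$$
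2. *Coefficients:*
$$\sup_{\theta\in\Theta}\mathbb E\,\|\hat\theta-\theta\|_R\le C(\log M)^{-s}.$$
3. *Optimality: every estimator $\check b$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb E\,|\check b(x^0)-b(x^0)|\ge C^{-1}(\log M)^{-s}.$$
*This remains true when $a=I$, $\sigma=I$, and $\alpha,\beta$ are known.*

Theorem 3 is proved in Appendix D, and Theorem 4 in Appendices E and F.

Two remarks are in order. First, the exponent depends neither on the dimension nor on the stability indices, although the constants do.

Second, reaching a state with all blocks hidden takes $m$ jumps. Each jump is an exponentially ill-conditioned step whose intensity is itself unknown, so inverting the steps in turn would suggest an $m$-fold iterated logarithm. Rule (R3) removes the unknown intensities from the kernel in (4), and this is why a single logarithm suffices.

## 4 Examples

**Example 1.** The Maier–Stein system studied in [15] has
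$$
b=\big(x_1-x_1^3-5x_1x_2^2,\ -(1+x_1^2)x_2\big),\quad \sigma_1=1-x_1+x_1^2,\quad\sigma_2=(1+x_2^2/2)^{-1}.
$$
Its matrix $\Lambda$ is affine, $\alpha=(1/2,3/2)$ and $\beta=(1/2,-1/2)$.

Let $V=\log(1+|x|^2)$ and $r=x_1^2(1+|x|^2)^{-1/2}$. Splitting the jumps at size $\frac12(1+|x|^2)^{1/2}$ gives $A_jV\le C(1+|x|^2)^{-\alpha_j/2}$. Hence $\mathcal LV\le C+C\sqrt{1+r}-2r^2$, which is bounded above, and solutions do not explode.

By Theorem 1, sensors confined to any neighbourhood of the stable state $(1,0)$ identify this system among all systems (1). In particular, their record determines the second stable state $(-1,0)$ and the vector field around it.

**Example 2.** The jumps are essential. Remove them from (1), and let $\Phi$ be a smooth diffeomorphism that acts on each block separately and is the identity on each $\Gamma_j$. Then $\Phi(x(t))$ is a diffusion with exactly the same record as $x(t)$, and in general with different coefficients.

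The condition $|\beta_j|<1$ cannot be dropped either. Take $n=1$, $\alpha<1$, $\beta=1$, $\Lambda=0$ and $b\ge0$. Paths are nondecreasing, so those started in $\Gamma$ carry no information about the coefficients to the left of $\Gamma$.

## 5 Discussion

For Gaussian noise, extrapolation beyond the observed region is a modelling assumption. For stable noise, the extrapolation is determined by the law of the data. Theorem 4 measures how much of this survives sampling: resolving hidden features of size $\ell$ requires a number of records exponential in $1/\ell$.

The results have some limitations:

- The set $\mathcal U_0$ is obtained by compactness, and no claim is made about the computational cost of $\hat\theta$.
- The lower bound concerns the drift. It gives the exact rate for the joint problem, but not for $a$ or $\sigma$ separately.
- We do not know whether Theorem 2 holds when $c_j$ depends on all blocks. Theorems 1, 3 and 4 cover that case, but they use the readings of the separate sensors.

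## Appendix A. Stable kernels and short-time limits

We use the following standard properties of (1), obtained by localization from the Lipschitz case [3, Ch. 6]. The solution is a càdlàg strong Markov process, $P_t$ preserves $C_b$, and Dynkin's formula holds up to exit times from balls. Jumps of block $j$ to $y$ have compensator $c_j(x(t))W_j(y-x_j(t))\,dy\,dt$. The letter $C$ denotes constants that may change from line to line.

The next lemma is a quantitative form of classical antilocality [18, 12]. The idea of using inversion and moments goes back to Riesz. Write $y^*=y/|y|^2$.

**Lemma 5.** *Let $W(y)$ be $W_j(y)$ or $W_j(-y)$, and let $p=n_j+\alpha_j$.*

1. *For every multi-index $\gamma$,*
$$(y^*)^\gamma W=\sum_{|\gamma'|=|\gamma|}e_{\gamma\gamma'}\frac{\partial^{\gamma'}W}{\gamma'!},\qquad\text{with}\quad\sum_{\gamma'}|e_{\gamma\gamma'}|\le n_j^{|\gamma|}.$$
2. *Let $\nu$ be a compactly supported distribution, or a signed Radon measure with $\int(1+|y|)^{-p}|\nu|(dy)<\infty$. If $\nu$ vanishes near $0$ and $\langle\nu,W(\cdot-z)\rangle=0$ for all $z$ near $0$, then $\nu=0$.*

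*Proof.* For $|\gamma|\le l$ put $G_{\gamma,l}=y^\gamma|y|^{-2l}W$ and $r=2l-|\gamma|$. Differentiation gives
$$
(p+2l-2)\,G_{\gamma,l}=(\gamma_i-1)G_{\gamma-2e_i,l-1}-\partial_iG_{\gamma-e_i,l-1}\qquad(\gamma_i\ge1),
$$
$$
(p+2l-2)(\alpha_j+2l)\,G_{0,l}=\Delta G_{0,l-1}.
$$
Note that $\gamma_i-1+r\le2l-1\le p+2l-2$. Induction on $l$ therefore shows that $G_{\gamma,l}$ is a combination of derivatives of $W$ of order $r$, whose coefficients have absolute sum at most $n_j^l/r!$. Taking $l=|\gamma|$ proves 1).

For 2), differentiate at $z=0$. By 1), $W\nu$ annihilates all polynomials in $y^*$. Its image under $y\mapsto y^*$ has bounded support and vanishing moments, so it is zero. ∎

We will also use the identity
$$
W_j(y-z)=W_j(y)\big(1-2z\cdot y^*+(z\cdot z)|y^*|^2\big)^{-p/2},\qquad|z|<|y|. \tag{7}
$$

The following is the first-order formula of [15], in a form that needs no growth condition.

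**Lemma 6.** *For $f\in C_b^2$, we have $t^{-1}(P_tf-f)(x)\to\mathcal Lf(x)$ as $t\to0$. For $f\in C_b$ vanishing near $x$,*
$$
t^{-1}P_tf(x)\to\sum_jc_j(x)\int W_j(y-x_j)f(y,x^j)\,dy .
$$

*Proof.* Let $\tau_r$ be the exit time from the ball of radius $r$ about $x$. Dynkin's formula gives the first limit for the process stopped at $\tau_r$.

Apply this to a smooth $f_r$ with values in $[0,1]$, equal to $0$ on the ball of radius $r/2$ and to $1$ outside the ball of radius $r$. It gives $\limsup_{t\to0}t^{-1}\mathbb P_x(\tau_r\le t)\le\mathcal Lf_r(x)$, which tends to $0$ as $r\to\infty$. So the stopping can be removed.

If $g\ge0$ lies in $C_b^2$ and vanishes near $x$, the finite measures $t^{-1}g(y)P_t(x,dy)$ converge against all $C_b^2$ functions, hence weakly. This gives the second limit. ∎

## Appendix B. Proof of Theorem 1

Tildes refer to the second system. Put $\Omega_j=\{x:x_i\in\Gamma_i\text{ for all }i>j\}$, so that $\Omega_0=\Gamma$ and $\Omega_m=\mathbb R^n$.

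Let $\mathcal F$ be the set of finite products of variables $f(x_j(t))$, where $f$ is a sensor function and $0\le t<T/2$. For $F\in\mathcal F$, the functions $u_F(x)=\mathbb E_xF$ and $w_F=u_F-\tilde u_F$ are bounded and continuous.

**1) The functions $w_F$ vanish on $\Gamma$.** Let $\pi=\int_0^{T/2}\mathbb P(x(t)\in\cdot)\,dt$, and let $O$ be the complement of its support. By right-continuity, the path almost surely avoids $O$ before time $T/2$. It therefore makes no jump into $O$, and
$$
\int\pi(dx)\,c_j(x)\int\mathbf 1_O(x_j+y,x^j)W_j(y)\,dy=0 .
$$
The inner integral is lower semicontinuous in $x$, so it vanishes on $\operatorname{supp}\pi$. Since $W_j>0$, the support is invariant under arbitrary changes of one block. Hence it is $\mathbb R^n$.

For $g\in C_c(\Gamma)$, the law of the record determines
$$
\int_0^{T/2}\mathbb E\big[g(x(t))\,F\circ\vartheta_t\big]\,dt=\int g\,u_F\,d\pi .
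$$
Taking $F=1$ shows that $\pi=\tilde\pi$ on $\Gamma$. General $F$ then gives $w_F=0$ on $\Gamma$.

**2) They vanish everywhere.** Suppose that all $w_F$ vanish on $\Omega_{j-1}$. Let $x\in\Omega_{j-1}$, and let $f$ be a sensor function of block $j$ that vanishes near $x_j$. For small $t$, the variable $f(x_j(t))\,F\circ\vartheta_t$ belongs to $\mathcal F$. Thus $P_t(fu_F)(x)=\tilde P_t(f\tilde u_F)(x)$, and Lemma 6 gives
$$
c_j(x)\int W_j(y-x_j)f(y)u_F(y,x^j)\,dy=\tilde c_j(x)\int\tilde W_j(y-x_j)f(y)\tilde u_F(y,x^j)\,dy .
$$
With $F=1$, this shows that $c_j(x)W_j=\tilde c_j(x)\tilde W_j$ near $0$. By (2), $\alpha_j=\tilde\alpha_j$, $\beta_j=\tilde\beta_j$ and $c_j(x)=\tilde c_j(x)$.

Now take $f=\chi_j$, fix $x^j$, and let $x_j$ vary near $0$. Lemma 5 gives $\chi_jw_F(\cdot,x^j)=0$. Hence $w_F=0$ on $\Omega_j$.

By induction, $w_F\equiv0$. By the monotone class theorem, the two systems give the same law to the record on $[0,T/2)$ from every starting point.

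**3) The record determines the initial distribution.** Work in the first system. Call a finite signed measure $\mu$ *silent* if, for some $T'>0$, the signed law of the record on $[0,T')$ under $\mathbb P_\mu=\int\mathbb P_x\,\mu(dx)$ is zero. We claim that silent measures vanish. They clearly vanish on $\Omega_0$. Suppose that they all vanish on $\Omega_{j-1}$, and let $\mu$ be silent.

The stopping time
$$
\tau=\inf\{t>0:\ |x_j(t-)|>\varepsilon/2,\ |x_j(t)|<\varepsilon/4\}
$$
is positive and is a function of the record. For $t<T'/2$, the strong Markov property shows that $\mu_t=\mathbb P_\mu(\tau\le t,\ x(\tau)\in\cdot)$ is silent. Put
$$
\nu_t(dx)=\mathbf 1\{|x_j|>\varepsilon/2\}\int_0^t\mathbb P_\mu(x(r)\in dx,\ r<\tau)\,dr .
$$
Let $g_1(x_j)g_2(x^j)$ be a test function on $\Omega_{j-1}$ with $g_1$ supported in $\{|z|<\varepsilon/4\}$. The compensation formula gives
$$
0=\mu_t(g_1g_2)=\int g_1(z)\int W_j(z-x_j)\,g_2(x^j)\,c_j(x)\,\nu_t(dx)\,dz .
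$$
The compensation formula for $|\mu|$ also shows that $\int(1+|x_j|)^{-n_j-\alpha_j}c_j\,d|\nu_t|<\infty$.

By Lemma 5, the $x_j$-marginal of $g_2c_j\nu_t$ is zero for every $g_2$. Hence $\nu_t=0$ on $\Omega_j$. Dividing by $t$ and letting $t\to0$, we find that $\mu=0$ on $\Omega_j\cap\{|x_j|>\varepsilon/2\}$. This set and $\Omega_{j-1}$ cover $\Omega_j$, which proves the claim.

**4) Conclusion.** By 2), the difference of the two initial distributions is silent. So is $P_t(x,\cdot)-\tilde P_t(x,\cdot)$ for every $x$ and every $t<T/4$. By 3), these measures vanish. Lemma 6 now gives $\mathcal L=\tilde{\mathcal L}$ on $C_b^2$. Test functions that vanish near $x$ identify $c_j(x)$, and the remaining differential operator identifies $b(x)$ and $a(x)$. ∎

## Appendix C. Proof of Theorem 2

The limit formula follows from $(P_t-I)^lf=\int_{[0,t]^l}P_{t_1+\dots+t_l}\mathcal L^lf\,dt_1\cdots dt_l$.

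**1)** Suppose that two systems have the same limits of orders at most $2m+1$, and put $D=\mathcal L-\tilde{\mathcal L}$. Order one identifies $\alpha,\beta$ and all coefficients on $\Gamma$. Order two then gives
$$
0=\mathcal LDf=\sum_jc_jA_j\big((c_j-\tilde c_j)A_jf\big)\quad\text{on }\Gamma .
$$
Take $f=\prod_if_i(x_i)$, where $f_j\ge0$ is nonzero and vanishes near $0$, and $f_i(0)=1$ for $i\ne j$. Near $z=0$ only the $j$-th term remains. Lemma 5 gives $(c_j-\tilde c_j)A_jf_j=0$. Since $A_jf_j>0$ outside $\Gamma_j$, we obtain $c_j=\tilde c_j$. Thus $D$ is a differential operator.

The operators $J_j=c_jA_j$ commute. Put $J_S=\prod_{j\in S}J_j$, and let $N(x)$ be the number of blocks of $x$ that are out of range. Expand powers of the generators into products of their differential parts and the $J_j$. A product can move only those blocks whose $J_j$ it contains. Hence:

- for $f\in C_c^\infty(\Gamma)$, the function $\tilde{\mathcal L}^if$ is supported in $\{N\le i\}$, and $\tilde{\mathcal L}^if-i!\sum_{|S|=i}J_Sf$ is supported in $\{N<i\}$;
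- if $g=0$ on $\{N<l\}$, then on $\Gamma$ we have $\mathcal L^ig=0$ for $i<l$, and $\mathcal L^lg=l!\sum_{|S|=l}J_Sg$.

Suppose that the coefficients of $D$ vanish on $\{N<l\}$, where $1\le l\le m$. This holds for $l=1$. For $|S|=l$, the function $DJ_Sf$ then vanishes unless the out-of-range blocks are exactly those in $S$. Therefore, on $\Gamma$,
$$
0=\sum_{i+i'=2l}\mathcal L^{i'}D\tilde{\mathcal L}^if=(l!)^2\sum_{|S|=l}J_SDJ_Sf .
$$
Fix $S$, and take a product $f$ whose factors $f_j$, $j\in S$, vanish near $0$. For $z_S$ near $0$, only the term indexed by $S$ remains. Applying Lemma 5 in each block of $S$ gives $DJ_Sf=0$.

Let $y$ be a point whose out-of-range blocks are those in $S$. Lemma 5, applied to distributions supported at $y_j$, shows that the second-order Taylor polynomial of $c_jA_jf_j$ at $y_j$ can be prescribed arbitrarily for $j\in S$. The same is true of $f_j$ for $j\notin S$. So the coefficients of $D$ vanish at $y$. Induction gives $D=0$.

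**2)** Change $b$ only inside $\{N=m\}$. The two support properties give $\mathcal L^{i'}D\tilde{\mathcal L}^if=0$ on $\Gamma$ whenever $i+i'<2m$. So the limits of orders at most $2m$ are unchanged. ∎

## Appendix D. Proof of Theorem 3

All constants are uniform on $\Theta$. For $r\le s$, the operations (3) and $E_j$ are bounded on $C^r$. For $2\le r\le s$, the operators $A_j$ and $\mathcal L$ map $C^r$ boundedly into $C^{r-2}$.

**1) Choice of $\mathcal U_0$.** Suppose only that the $c_j$ are positive and of class $C^2$. We claim that a compactly supported distribution $\nu$ of order at most two that annihilates $\mathcal U$ is zero.

Such distributions vanish on $\Omega_0$, because $\mathcal U$ contains all products of sensor functions. Suppose that they all vanish on $\Omega_{j-1}$. The functional $v\mapsto\langle\nu,\chi_jc_jA_j(\phi_jv)\rangle$ is another such distribution. Testing it on products $g_1(x_j)g_2(x^j)$ supported in $\Omega_{j-1}$ gives
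$$
\langle\nu,\ \chi_jc_jg_2\,W_j(z-x_j)\rangle=0\quad\text{for }z\text{ near }0 .
$$
By Lemma 5, $\chi_jc_j\nu=0$ on $\Omega_j$. Hence $\nu=0$ on $\Omega_j$, and the claim follows by induction.

Consequently, at each point $y$, the vectors $\mathcal Ju(y)=(\partial^\gamma u(y))_{1\le|\gamma|\le2}$, $u\in\mathcal U$, span the whole space. They depend continuously on $(c,\alpha,\beta,y)$ when $c$ has the topology of $C^2_{\rm loc}$. In that topology the admissible triples $(c,\alpha,\beta)$ have compact closure. So there is a finite set $\mathcal U_0$ with
$$
\sum_{u\in\mathcal U_0}\mathcal Ju_\theta(y)\,\mathcal Ju_\theta(y)^T\ge C^{-1}I\qquad(\theta\in\Theta,\ |y|\le R+2). \tag{8}
$$
For each $j$, add to $\mathcal U_0$ two expressions $fc_jA_jg$ and $f'c_jA_jg'$ of the form (3). Choose $f,f',g,g'$ nonnegative, with $g,g'\ne0$ and $f+f'>0$. The sum of the two expressions is then $c_j$ times a smooth positive function that depends on the model only through $\alpha_j,\beta_j$.

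**2) Reduction.** All the operators above are Lipschitz in $(\alpha,\beta)$ on the admissible set. Replace $(\tilde\alpha,\tilde\beta)$ by $(\alpha,\beta)$, keeping $\tilde b,\tilde a,\tilde c$. This changes $\tilde\sigma$ and each $v_{\tilde\theta}$ by $O(d)$. We may therefore assume that the noise parameters agree.

It suffices to show that $d\le e^{-k}$, with $k$ large, implies $\|\theta-\tilde\theta\|_R\le Ck^{-s}$. Write $\delta v=v_\theta-v_{\tilde\theta}$, and similarly $\delta b,\delta a,\delta c_j$. The symbol $O(k^{-\infty})$ means $O(k^{-r})$ for every $r$.

**3) Moments.** Let $w=\delta u$ or $w=\delta(\mathcal Lu)$, with $u\in\mathcal U_0$. Fix $S$, and fix $x_j\in\Gamma_j$ for $j\notin S$.

By (4) and (7), the function $z_S\mapsto E_Sw(z_S,x_{S^c})$ extends holomorphically and boundedly to a fixed polydisc about $0$. At its real points it is at most $e^{-k}$ in modulus. The two-constants theorem, applied in each variable in turn, bounds it by $Ce^{-k/C}$ on a smaller polydisc. Cauchy's estimates and Lemma 5 give
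$$
\Big|\int(y_S^*)^\gamma\,\nu(dy_S)\Big|\le C^{|\gamma|+1}e^{-k/C},\qquad \nu(dy_S)=\prod_{j\in S}W_j(y_j)\chi_j(y_j)\;w(y_S,x_{S^c})\,dy_S . \tag{9}
$$
Here $y_S^*=(y_j^*)_{j\in S}$. The total variation of $\nu$ is bounded.

Let $\Psi$ be a smooth compactly supported function of $y_S^*$. Allow $\xi_j\ne0$ only in blocks for which $y_j^*\neq0$ on $\operatorname{supp}\Psi$. We claim that, for some $\eta>0$,
$$
\int\Psi(y_S^*)\,e^{-i\xi\cdot y_S}\,\nu(dy_S)=O(k^{-\infty})\qquad(|\xi|\le\eta k). \tag{10}
$$
Choose a cube $(-r,r)^{\dim y_S}$ that contains $\operatorname{supp}\Psi$ and all $y_S^*$ with $|y_j|\ge\varepsilon/2$ for $j\in S$. Substitute $y_S^*=r\cos\varphi$ coordinatewise. Then $\Psi e^{-i\xi\cdot y_S}$ becomes a smooth periodic function of $\varphi$, even in each coordinate, whose phase has derivatives $O(|\xi|)$. Integration by parts shows that its Fourier coefficient of index $l$ is $O(|l|^{-\infty})$ for $|l|\ge C|\xi|$.

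Truncate the Fourier series at $|l|\le C\eta k$. The uniform error is $O(k^{-\infty})$. The truncated series is a combination of products of Chebyshev polynomials in $y_S^*/r$. It has degree $O(\eta k)$, and its monomial coefficients have absolute sum at most $Ce^{C\eta k}$. By (9), its integral is at most $Ce^{C\eta k-k/C}$. Taking $\eta$ small proves (10). The estimate is uniform for $\Psi$ in bounded sets of smooth functions with fixed support.

**4) Absence of low frequencies.** Say that a function $w$ *has a gap* if, for every $\psi\in C_c^\infty(\mathbb R^n)$, there is $\eta>0$ such that
$$
\sup_{|\xi|\le\eta k}|\widehat{\psi w}(\xi)|=O(k^{-\infty}).
$$
Insert $1=\sum_S\prod_{j\in S}\chi_j\prod_{j\notin S}(1-\chi_j)$ into the Fourier integral. Apply (10) with $\Psi=\psi/\prod_{j\in S}W_j$, cut off near $y_j=0$. This shows that $\delta u$ and $\delta(\mathcal Lu)$ have gaps.

Let $P$ be a Fourier multiplier of polynomial growth, and let $\psi'\in C_c^\infty$. If $w$ is bounded and has a gap, then the Fourier transform of $\psi P(\psi'w)$ is $O(k^{-\infty})$ on a ball of radius proportional to $k$. Indeed, it is a convolution with the rapidly decreasing function $\hat\psi$. It follows that the derivatives of $\delta u$ have gaps. By the last paragraph of 1), so does $\delta c_j$.

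The function $A_j\delta u$ also has a gap. Take $\psi'=\psi_1(x_j)\psi_2(x^j)$, with both factors equal to $1$ on sufficiently large balls. Then
$$
\psi A_j\delta u=\psi A_j(\psi'\delta u)+\psi\int(1-\psi_1(y))\,W_j(y-x_j)\,\delta u(y,x^j)\,dy .
$$
The first term has just been treated. For the second, fix $x_j$. By (7), the factor $(1-\psi_1(y))W_j(y-x_j)/W_j(y)$ is a smooth compactly supported function of $y^*$, including at $y^*=0$. Partition the other blocks as before and apply (10) with $S\ni j$ and no oscillation in block $j$. Integrating in $x_j$ proves the assertion.

**5) Recovery of the coefficients.** For $u\in\mathcal U_0$, put $\tilde u=u_{\tilde\theta}$. Then
$$
\delta b\cdot\nabla\tilde u+\tfrac12\,\delta a:\nabla^2\tilde u=\delta(\mathcal Lu)-\mathcal L\,\delta u-\sum_j\delta c_j\,A_j\tilde u .
$$
Let $\psi$ equal $1$ on $\{|x|\le R\}$ and be supported in $\{|x|<R+1\}$. Let $e$ be an entry of $\delta b$, $\delta a$ or $\delta c$. Solving these equations by means of (8), we can write $\psi e$ as a finite sum of terms $g\,\psi w$. In each term, $g$ and $w$ are bounded in $C^{s-2}$ and $w$ has a gap.

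Let $\Pi_\lambda$ be a standard smooth Fourier cutoff, with symbol equal to $1$ for $|\xi|\le\lambda$ and supported in $|\xi|<2\lambda$. It is bounded on $L^\infty$ uniformly in $\lambda$, and $\|f-\Pi_\lambda f\|_\infty\le C\lambda^{-r}\|f\|_{C^r}$.

Take $\lambda=\eta k/8$, with $\eta$ valid for all the terms. The gap gives $\|\Pi_{4\lambda}(\psi w)\|_\infty=O(k^{-\infty})$, and hence $\|\psi w\|_\infty=O(k^{2-s})$. Comparing Fourier supports, we obtain
$$
\Pi_\lambda(g\psi w)=\Pi_\lambda\big(\Pi_\lambda g\cdot\Pi_{4\lambda}(\psi w)\big)+\Pi_\lambda\big((g-\Pi_\lambda g)\,\psi w\big)=O(k^{4-2s}).
$$
Since $s\ge4$, it follows that $\Pi_\lambda(\psi e)=O(k^{-s})$. Finally, $e$ is bounded in $C^s$, so $\psi e-\Pi_\lambda(\psi e)=O(k^{-s})$. As $\sigma_j=c_j^{1/\alpha_j}$, the theorem follows. ∎

## Appendix E. Proof of Theorem 4, assertions 1) and 2)

**Lemma 7.** *Let $v$ be an element of $\mathcal V$ or one of the expressions in (6). There are $C,p$ such that, for $\eta<1/C$ and $h\le\eta^p$, the statistic $F$ of $v$ has the following properties.*

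- *It uses only readings up to time $C\eta$.*
- *Its modulus and its Lipschitz constant in $\alpha$ are at most $\eta^{-p}$.*
- *When it is formed with the true $\alpha$, we have $\sup_x|\mathbb E_xF-v_\theta(x)|\le C\eta$, uniformly on $\Theta$.*

*Proof.* We use induction on the construction of $v$. The first two properties are immediate from the rules, and (R1) clearly preserves the third.

Since $s\ge6$, every function to which $\mathcal L$ or $E_j$ is applied is bounded in $C^4$. Two applications of Dynkin's formula give
$$
\|P_tf-f-t\mathcal Lf\|_\infty\le Ct^2\|f\|_{C^4}. \tag{11}
$$
Rule (R2) therefore has error at most $Ct+C\eta^2/t\le C\eta$.

For (R3), put $Kf(x)=\mathbb E_x[\omega_0f(x(h))]$. By scaling, $q$ is comparable to $\rho^{-\alpha_j}$, and $\rho^{\alpha_j/2}\le\eta$. Fix $x$ with $|x_j|<\varepsilon/2$, and let $g(x')=\zeta((x'_j-x_j)/\rho)f(x')$. Then
$$
\begin{aligned}
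\mathcal Lg(x)&=\mathcal Lf(x)-c_j(x)\int\big(1-\zeta(y/\rho)\big)W_j(y)\,f(x_j+y,x^j)\,dy\\
&=-q\,c_j(x)f(x)+O\big(\rho^{-\alpha_j/2}\|f\|_{C^2}\big).
\end{aligned}
$$
Here we used $|f(x_j+y,x^j)-f(x)|\le C\|f\|_{C^1}|y|^{\alpha_j/2}$. For $h\le\rho^4$, applying (11) to $g$ gives
$$
Kf(x)=f(x)-hq\big[c_j(x)f(x)+O(\eta\|f\|_{C^4})\big]. \tag{12}
$$
Taking $f=1$ shows that $\|K\|\le1-hq/(2H)$ on bounded functions.

For $f=E_jv$, equation (12) holds for all $x$, since $f$ and $Kf$ both vanish when $|x_j|\ge\varepsilon/2$. With $N=\lceil\eta/h\rceil$, telescoping gives
$$
f-K^Nf=hq\sum_{l<N}K^l\big[c_jf+O(\eta)\big].
$$
Now $hq\sum_l\|K\|^l\le2H$ and $\|K\|^N\le e^{-\eta q/(2H)}\le C\eta$. The statistic in (R3) has mean $hq\sum_{l<N}K^l(\mathbb E_\cdot F)$, and $\mathbb E_\cdot F=c_jf+O(\eta)$ by induction. Its mean is therefore $f+O(\eta)$. ∎

Choose one $p$ for the finitely many expressions used, and put
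$$
\kappa_1=\min\Big\{\frac\kappa p,\ \frac1{4(n+p+1)}\Big\},\qquad\kappa_2=\frac{\kappa_1}{n+p+1}.
$$
First form the statistics with the true $\alpha$. Each value in (5) is a mean of $M$ independent terms bounded by $C\eta^{-n-p}$. Its bias is $O(\eta)$, by Lemma 7 and the Lipschitz continuity of $v_\theta$. Hoeffding's inequality and a union bound over the cells give $\sup_\Gamma|\hat v-v_\theta|\le C\eta$ with probability at least $1-C/M$. This holds for both choices of $\eta$.

The quantities in (6) are bounded away from zero, and their statistics do not involve $\alpha$. Hence $|\hat\alpha-\alpha|+|\hat\beta-\beta|\le CM^{-\kappa_1}$ on this event, which proves 1).

For $\eta=M^{-\kappa_2}$, replacing $\alpha$ by $\hat\alpha$ changes (5) by at most $C\eta^{-n-p}M^{-\kappa_1}=C\eta$. The definition of $\hat\theta$ and the triangle inequality now give $d(\hat\theta,\theta)\le CM^{-\kappa_2}$ with probability at least $1-C/M$. The loss is bounded on $\Theta$, so Theorem 3 proves 2). ∎

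## Appendix F. Proof of Theorem 4, assertion 3)

We compare two oscillating drifts of opposite sign. Oscillating perturbations are a standard source of instability in inverse problems [17], and the contour deformation below is a form of complex scaling [1].

**1) The two models.** Some block of $x^0$, say the first, has $r_0=|x_1^0|>\varepsilon$. Put $e=x_1^0/r_0$ and $\ell=(r_0-\varepsilon)/2$. For $k\ge1$ and $u=(r-r_0)/\ell$, define
$$
g(r)=\mu\,(1-u^2)^{s+1}\cos(k\operatorname{artanh}u)\quad(|u|<1),\qquad g(r)=0\quad(|u|\ge1).
$$
Each derivative costs at most a factor $Ck/(1-u^2)$. So $\|g\|_{C^s}\le H$ when $\mu=k^{-s}/C$.

Let $\theta_\pm$ have $a=I$, $\sigma=I$ and the same admissible $\alpha,\beta$. Let their drifts be $\pm g(e\cdot x_1)\,e$ in block 1 and zero in the other blocks. The drifts differ by $2\mu$ at $x^0$. The blocks evolve independently, so it suffices to consider block 1.

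**2) Bounds in a complex sector.** Let $Q_t$ and $q_t$ be the semigroup and density of $B_t+L_t$ in this block. Write $y=(r,y')$ with $r=e\cdot y$, and put $q_t'=\partial_rq_t$. The density is entire in $r$. For $r$ in a sufficiently narrow double sector about the real axis,
$$
\int|q_t(r,y')|\,dy'\le\frac C{|r|},\qquad\int|q_t'(r,y')|\,dy'\le C\min\{t^{-1},|r|^{-2}\}. \tag{13}
$$
The integrals are absent if $n_1=1$.

For $n_1\ge2$, the density $q_t$ is a mixture of centred isotropic Gaussian densities with variance at least $t$. Each of them satisfies (13).

For $n_1=1$, the characteristic function is $\exp(-t\xi^2/2-t\lambda_\pm|\xi|^{\alpha_1})$ on $\pm\xi>0$, where $\operatorname{Re}\lambda_\pm>0$. In the inversion integral, rotate both half-lines through a small fixed angle, downwards if $\operatorname{Re}r>0$ and upwards otherwise. The integrand is then bounded by $\exp(-(t|\xi|^2+|r||\xi|)/C)$. Integrating this bound against $1$ and $|\xi|$ gives (13).

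**3) The transition kernels are exponentially close on the range.** Duhamel's formula gives
$$
P_t^\pm=\sum_{l\ge0}(\pm1)^l\int_{t_0+\dots+t_l=t}Q_{t_0}(g\partial_rQ_{t_1})\cdots(g\partial_rQ_{t_l}).
$$
The series converges in operator norm on bounded functions, because $\|\partial_rQ_t\|\le Ct^{-1/2}$. Only odd $l$ contribute to $P_t^+-P_t^-$. For $z,x\in\Gamma_1$, the kernel of the integrand is, up to sign,
$$
\int q_{t_0}(y_1-z)\prod_{i=1}^lg(r_i)\,q'_{t_i}(y_{i+1}-y_i)\,dy_1\cdots dy_l,\qquad y_{l+1}=x .
$$

Expand each cosine into two exponentials. This writes the kernel as an average of $2^l$ terms, indexed by signs $\epsilon_1,\dots,\epsilon_l$. Since $l$ is odd, $\sum\epsilon_i\ne0$.

In each term, move every $r_i$ from the segment $[r_0-\ell,r_0+\ell]$ to the circular arc with the same endpoints on which
$$
\operatorname{Im}\operatorname{artanh}u=\tau\operatorname{sgn}\sum\epsilon_i .
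$$
Here $\tau>0$ is small and fixed. The integrand is holomorphic between the two curves and continuous up to them, so the integral is unchanged. On the arc, the product of the exponentials has modulus $e^{-\tau k|\sum\epsilon_i|}\le e^{-\tau k}$.

For small $\tau$, all chords of the arc lie in the sector of (13). So do the differences between points of the arc and points of $[-\varepsilon,\varepsilon]$, and these have modulus at least $\ell$. Integrate absolute values over $x\in\Gamma_1$ and then over $y_l,\dots,y_1$. By (13), the result is at most $C^le^{-\tau k}\prod_{i=1}^{l-1}t_i^{-1/2}$. The time integral of the product equals $\pi^{(l-1)/2}t^{(l+1)/2}/((l+1)/2)!$. Summing over odd $l$ gives
$$
\sup_{t\le T}\big\|\mathbf 1_{\Gamma_1}(P_t^+-P_t^-)\mathbf 1_{\Gamma_1}\big\|\le Ce^{-\tau k}. \tag{14}
$$

**4) The records are exponentially close.** Let $N=\lfloor T/h\rfloor$ and $U_l^\pm=\mathbf 1_{\Gamma_1}P^\pm_{lh}\mathbf 1_{\Gamma_1}$. Let $K_l^\pm(z,dx)$ be the probability that, after a reading $z\in\Gamma_1$, the next in-range reading occurs $l$ steps later and lies in $dx$.

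The formal power series with coefficients $U_l^\pm$ and $K_l^\pm$ satisfy the renewal identity $U^\pm=(I-K^\pm)^{-1}$. Hence
$$
K^+-K^-=(I-K^+)(U^+-U^-)(I-K^-).
$$
By (14), $\|K_l^+-K_l^-\|\le C(N+1)^2e^{-\tau k}$ for $l\le N$.

A sampled record is determined by the times and values of its in-range readings. Couple these successively under the two models. There are at most $N$ steps, and each fails with probability at most $\sum_{l\le N}\|K_l^+-K_l^-\|$. The total variation distance between the laws of the $M$ records is therefore at most $CM(N+1)^4e^{-\tau k}$.

Since $N\le TM^\kappa$, this distance is at most $1/2$ when $k=C\log M$ with $C$ large. Le Cam's two-point bound [21, Ch. 2] states that the sum of the two risks is at least the separation times one minus the total variation distance. Thus one of the two risks at $x^0$ is at least $\mu/2\ge C^{-1}(\log M)^{-s}$. ∎
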